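\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\T}{{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{A Short Stability Proof for\\ Partial-State Feedback Multivariable MRAC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Song and Tao that their partial-state feedback model reference adaptive control (MRAC) scheme keeps all signals bounded and achieves asymptotic output tracking. The controller, the adaptive law and the assumptions are theirs. The linear plant is square, of full rank, minimum phase, stabilizable, detectable, and observable from the measured partial state. Its order and its modified interactor matrix are known, and the leading principal minors of its high-frequency gain matrix are nonzero with known signs. The proof rests on a pointwise bound of the plant state by the filtered state and the states of the swapping error. With this bound, three estimates for stable time-invariant systems and Gronwall's inequality give boundedness. No fictitious high-gain filter, time-varying operator inverse or exponentially weighted norm is used. Plant-model matching is proved as well, and arbitrary initial conditions are included.
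\end{abstract}

\section{Introduction}

Model reference adaptive control makes the output of an uncertain plant follow that of a given model. For plants of arbitrary relative degree, the classical design drives a normalized gradient law with Monopoli's augmented error \cite{mon}. Its stability theory goes back to around 1980 \cite{m80} and is presented in the books \cite{na,sb,is,tao}. Song and Tao \cite{st} extended the multivariable design to controllers built from any partial state $y_0=C_0x$ from which the plant is observable. Their main result \cite[Theorem 3.2]{st} asserts signal boundedness and asymptotic tracking under Assumptions (A1)--(A4) of Section 2.

\smallskip
\textbf{The problem.} The properties of the adaptive law follow from a short Lyapunov calculation. They concern filtered signals, however, whereas the plant is driven by unfiltered ones, and the filter has no proper inverse. Most of the stability proof is spent on this obstacle. We answer two questions:
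\begin{itemize}
\item Can the unfiltered signals be bounded by the filtered ones without approximating the inverse of the filter?
\item Can the loop then be closed using only time-invariant stable systems?
\end{itemize}

\textbf{Research background.} The proof in \cite{st} follows \cite{tao}: it approximates the inverse by fictitious filters with large poles and applies a small gain lemma. In \cite{is}, a similar approximation is combined with exponentially weighted norms and the Bellman--Gronwall lemma. In \cite{na} and \cite{sb}, the input of a filter is compared with its output through growth rates or regularity of signals. In \cite{zzs}, a compact argument of this kind is given for a single-input design whose reference input has a bounded derivative. In \cite{m90}, the analysis is based on detectability of the closed loop at frozen parameter values.

Most of our ingredients are classical. The matching argument is the polynomial algebra of interactors and observers \cite{wf,kai}. The LDS decomposition and the Lyapunov function are those of \cite{imai,tao,st}. Equation \eqref{swap} is a state-space form of Morse's swapping lemma \cite{m80}, and the final use of Gronwall's inequality is as in \cite{is}. Induction over the derivatives of a filtered regressor also occurs in the analysis of high-order tuners, for instance in \cite{ro}, where it is carried out after a Lyapunov function has bounded the tracking error. What we add is an induction that holds \emph{before} any plant signal is known to be bounded and gives a linear pointwise estimate (Lemma \ref{point}).

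The contributions of this paper are:
\begin{itemize}
\item a proof of the theorem of \cite{st} under (A1)--(A4), in which this estimate replaces the approximate inversion of the filter;
\item a derivation of the matching parameters from two polynomial divisions; and
\item a treatment of global existence and of the initial condition terms, which are dropped in \cite{st}.
\end{itemize}

Section 2 describes the scheme and the problem. Section 3 contains the whole proof and uses no result from the adaptive control literature. Section 4 compares the proof with earlier ones and records two extensions.

\section{Motivations and Problem Statement}

Section 2.1 recalls the scheme of \cite{st}. Section 2.2 states what is to be proved and lists the standard facts that are used.

\subsection{Review of the Partial-State Feedback Scheme}

\textbf{Plant description.} The plant is
\begin{equation}\label{plant}
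\dot x=Ax+Bu,\qquad y=Cx,\qquad y_0=C_0x,
\end{equation}
with $x\in\R^n$, $u,y\in\R^M$ and $y_0\in\R^{n_0}$. The order $n$ is known, $y$ and $y_0$ are measured, and $G(s)=C(sI-A)^{-1}B$. A polynomial, square matrix or transfer matrix is called \emph{stable} if its roots, eigenvalues or poles have negative real parts. We write $H(s)[w]$ for the output of $H(s)$ with input $w$, where $s[w]=\dot w$, and $\col$ for the stacking of vectors.

\smallskip
\textbf{Control goal and plant assumptions.} The assumptions of \cite{st} are the following.
\begin{description}
\item[(A1)] The transmission zeros of $G(s)$ have negative real parts, $(A,B)$ is stabilizable, and $(A,C)$ is detectable.
\item[(A2)] $G(s)$ is nonsingular and has a known modified left interactor $\xi_m(s)$. This is a lower triangular polynomial matrix, with monic stable diagonal entries of positive degree, for which $K_p=\lim_{s\to\infty}\xi_m(s)G(s)$ is finite and nonsingular.
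\item[(A3)] $(A,C_0)$ is observable and $C_0$ has rank $n_0$.
\item[(A4)] The leading principal minors $\Delta_1,\dots,\Delta_M$ of $K_p$ are nonzero, with known signs.
\end{description}
For a bounded measurable reference input $r$, the reference output and the tracking error are
\[
y_m=W_m(s)[r],\qquad W_m=\xi_m^{-1},\qquad e=y-y_m .
\]
The model $W_m$ is stable because $\det\xi_m$ is stable. It is strictly proper because $W_m=G\,(\xi_mG)^{-1}$.

\smallskip
\textbf{Controller structure.} Let $\Lambda(s)$ be monic and stable of degree $q=n-n_0$. The control is
\begin{equation}\label{ctrl}
u=\Theta^\T(t)\omega,\qquad \omega=\col(\omega_1,\omega_2,y_0,r),
\end{equation}
where $\omega_1$ stacks the signals $\frac{s^k}{\Lambda(s)}[u]$ and $\omega_2$ stacks the signals $\frac{s^k}{\Lambda(s)}[y_0]$, for $0\le k<q$. That is,
\begin{equation}\label{filters}
\dot\omega_1=A_{c1}\omega_1+B_{c1}u,\qquad \dot\omega_2=A_{c2}\omega_2+B_{c2}y_0,
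\end{equation}
where $A_{c1}$ and $A_{c2}$ are block companion matrices of $\Lambda$. Both filters are absent if $q=0$.

\smallskip
\textbf{Adaptive law.} Let $d\ge1$ be the largest degree of an entry of $\xi_m$. Let $f(s)=s^d+f_{d-1}s^{d-1}+\dots+f_0$ be stable and put $h=1/f$. Define $\zeta=h[\omega]$, $v=h[u]$, $\xi$ and $\bar e$ by
\begin{equation}\label{aux}
f(s)[\zeta]=\omega,\qquad f(s)[v]=u,\qquad \xi=\Theta^\T\zeta-v,\qquad \bar e=(h\xi_m)[e].
\end{equation}
For $i=2,\dots,M$, let $\eta_i=\col(\bar e_1,\dots,\bar e_{i-1})$ and let $\theta_i(t)\in\R^{i-1}$ be a parameter estimate. Let $\Theta_0(t)$ be the strictly lower triangular matrix with $i$th row $[\theta_i^\T,0]$. With a further estimate $\Psi(t)\in\R^{M\times M}$, set
\begin{equation}\label{eps}
\epsilon=(I+\Theta_0)\bar e+\Psi\xi,\qquad m=\Big(1+|\zeta|^2+|\xi|^2+\sum_{i=2}^M|\eta_i|^2\Big)^{1/2}.
\end{equation}
The estimates are updated by
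\begin{equation}\label{law}
\dot\theta_i=-\frac{\Gamma_{\theta i}\,\epsilon_i\eta_i}{m^2},\qquad
\dot\Theta^\T=-\frac{D_s\epsilon\zeta^\T}{m^2},\qquad
\dot\Psi=-\frac{\Gamma\epsilon\xi^\T}{m^2}.
\end{equation}
Here $\Gamma_{\theta i}$ and $\Gamma$ are symmetric positive definite, and $D_s=\diag\{\gamma_i\sign(\Delta_i/\Delta_{i-1})\}$ with $\gamma_i>0$ and $\Delta_0=1$.

\subsection{The Stability Problem}

The filters $W_m$ and $h\xi_m$ may have any realizations with stable state matrices, and all initial states and estimates are arbitrary. The closed loop is then a differential equation that is smooth in the state and depends on time only through $r$. It has a unique solution on a maximal interval $[0,t_f)$, and $t_f=\infty$ if this solution is bounded.

\smallskip
\textbf{Problem.} Show that the solution is bounded and that $e(t)\to0$.

\smallskip
\textbf{Conventions.} All signals are considered on $[0,t_f)$. We write $\|w\|_t=(\int_0^t|w|^2d\tau)^{1/2}$. The letter $c$ denotes constants that do not depend on $t$.

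A \emph{transient} is the free response of a time-invariant system with a stable state matrix. A transient and all its derivatives are bounded and square integrable. We write $a\simeq b$ when $a-b$ is a transient. This relation is preserved by sums, constant matrices, stable proper filters and differentiation, and changing the initial state of a stable filter changes its output only by a transient. The convolution formula and integration by parts give
\begin{equation}\label{rules}
H_1[H_2[w]]\simeq(H_1H_2)[w],\qquad \tfrac{d}{dt}H[w]\simeq(sH)[w]\simeq H[\dot w].
\end{equation}
In the first rule $H_1,H_2$ are stable and proper. In the second, $H$ is stable and strictly proper and $w$ is locally absolutely continuous.

\smallskip
\textbf{Standard facts.} Besides elementary linear algebra, we use the following.
\begin{description}
\item[(F1)] If $\dot w=A_0w+p$ with $A_0$ constant and stable, then $|w(t)|+\|w\|_t\le c(|w(0)|+\|p\|_t)$. Also, $w$ is bounded if $p$ is bounded.
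\item[(F2)] (Gronwall) If $a$ is continuous, $b\ge0$ is integrable and $a(t)\le c+\int_0^tba\,d\tau$, then $a(t)\le c\exp\int_0^tb\,d\tau$.
\item[(F3)] (Barbalat) If $a(t)$ has a finite limit as $t\to\infty$ and $\dot a$ is Lipschitz, then $\dot a(t)\to0$.
\item[(F4)] (\cite[Chapter 6]{kai}) If $z_G$ and $p_G$ are the Smith--McMillan zero and pole polynomials of a nonsingular $G$, then $\det G$ is a nonzero constant times $z_G/p_G$. Moreover, $\det(sI-A)/p_G$ is a polynomial whose roots are uncontrollable or unobservable modes of $(A,B,C)$.
\end{description}

\section{A Short Stability Analysis}

Section 3.1 derives the matching identities, which hold for any input $u$. Section 3.2 treats the adaptive loop.

\subsection{Plant-Model Matching}

Since $sI-A$ divides $s^kI-A^k$, every polynomial matrix with $n$ columns can be written as
\begin{equation}\label{div}
\sum_{k=0}^{l}P_ks^k=Q(s)(sI-A)+\sum_{k=0}^{l}P_kA^k,\qquad \deg Q<l .
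\end{equation}
We use this division once for the interactor and once for the partial state. Put $\bar r=h[r]$.

\begin{lemma}\label{match}
Under (A1)--(A3), there are constant matrices $F$ and $\Theta^*$ such that $A^*=A-BK_p^{-1}F$ is stable and
\begin{equation}\label{ebar}
\bar e\;\simeq\;F\,h[x]+K_pv-\bar r\;\simeq\;K_p(v-\Theta^{*\T}\zeta).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} By \eqref{div}, $\xi_m(s)C=Q(s)(sI-A)+F$ with $F$ constant and $\deg Q<d$. Hence
\[
\xi_m(s)G(s)=Q(s)B+F(sI-A)^{-1}B .
\]
Letting $s\to\infty$ shows that the polynomial $Q(s)B$ is the constant $K_p$. Therefore
\[
\det(sI-A^*)=\det(sI-A)\det\big(I+K_p^{-1}F(sI-A)^{-1}B\big)
=\frac{\det\xi_m(s)}{\det K_p}\,\det(sI-A)\det G(s).
\]
By (A1) and (F4), $\det(sI-A)\det G(s)$ is a stable polynomial, so $A^*$ is stable. Now apply $h\xi_mC=hQ\,(sI-A)+hF$ to $x$. By \eqref{rules} and $\dot x-Ax=Bu$, this gives $(h\xi_m)[y]\simeq K_pv+Fh[x]$. Subtracting $(h\xi_m)[y_m]\simeq\bar r$ proves the first relation in \eqref{ebar}.

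The span of the rows of $C_0,C_0A,\dots,C_0A^k$ has dimension $n_0$ for $k=0$, and once it fails to grow with $k$ it stays constant. By (A3) it thus has dimension $n$ for $k=q$. So there are matrices $R_k$ with
\begin{equation}\label{obs}
\Lambda(A)=\sum_{k=0}^qR_kC_0A^k .
\end{equation}
With $R(s)=\sum_kR_ks^k$, the division \eqref{div} of $\Lambda(s)I-R(s)C_0$ leaves no remainder:
\[
\Lambda(s)I=R(s)C_0+Q_0(s)(sI-A),\qquad \deg Q_0<q,
\]
where $Q_0=0$ if $q=0$. Divide by $\Lambda$ and apply both sides to $x$. Since $Q_0$ and $R-R_q\Lambda$ have degree less than $q$, there is a constant matrix $N$ with
\[
x\simeq\frac{Q_0B}{\Lambda}[u]+\frac{R-R_q\Lambda}{\Lambda}[y_0]+R_qy_0\simeq N\col(\omega_1,\omega_2,y_0).
\]
Filtering by $h$ gives the second relation in \eqref{ebar}, with $\Theta^{*\T}=K_p^{-1}[-FN,\;I]$. \hfill$\nabla$

\subsection{Adaptive Partial-State Feedback Control}

\subsubsection{Error Model and Adaptive Law}

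The next lemma is the usual Lyapunov calculation, with the transient retained.

\begin{lemma}\label{lyap}
Under (A1)--(A4), the estimates $\Theta$, $\Theta_0$, $\Psi$ are bounded on $[0,t_f)$, and
\[
g=|\epsilon|/m+|\dot\Theta|
\]
is square integrable on $[0,t_f)$.
\end{lemma}

\noindent\textbf{Proof:} By (A4), Gaussian elimination gives $K_p=LDU$, with $L$ unit lower triangular, $U$ unit upper triangular and $D=\diag\{\Delta_i/\Delta_{i-1}\}$. Then $K_p=L_sD_sS$, where
\[
L_s=LD_sU^{-\T}D_s^{-1}\ \text{ is unit lower triangular},\qquad S=U^\T D_s^{-1}DU=S^\T>0 .
\]
Put $\tilde\Theta=\Theta-\Theta^*$, $\tilde\Psi=\Psi-D_sS$ and $\tilde\Theta_0=I+\Theta_0-L_s^{-1}$. The last matrix is strictly lower triangular; write its $i$th row as $[\tilde\theta_i^\T,0]$. By \eqref{ebar} and \eqref{aux}, $L_s^{-1}\bar e=D_sS(\tilde\Theta^\T\zeta-\xi)+\delta$ for a transient $\delta$. Thus \eqref{eps} becomes
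\[
\epsilon=\tilde\Theta_0\bar e+D_sS\tilde\Theta^\T\zeta+\tilde\Psi\xi+\delta .
\]
Let $V=\sum_i\tilde\theta_i^\T\Gamma_{\theta i}^{-1}\tilde\theta_i+\tr[\tilde\Theta S\tilde\Theta^\T]+\tr[\tilde\Psi^\T\Gamma^{-1}\tilde\Psi]$. From \eqref{law} and $m\ge1$,
\[
\dot V=-\frac{2\epsilon^\T(\epsilon-\delta)}{m^2}\le-\frac{|\epsilon|^2}{m^2}+|\delta|^2 .
\]
Integration shows that $V$ is bounded and that $\epsilon/m$ is square integrable. Finally, $|\dot\Theta|\le c|\epsilon|/m$ because $|\zeta|\le m$. \hfill$\nabla$

\subsubsection{A Pointwise Bound}

Let $X=\col(x,\omega_1,\omega_2)$. Equations \eqref{plant}--\eqref{filters} give $\dot X=\cA X+\cB u$ and $\omega=\col(EX,r)$, with constant matrices $\cA$, $\cB$ and $E$. Let $Z=h[X]$ be a solution of $f(s)[Z]=X$. By \eqref{rules},
\begin{equation}\label{open}
\dot Z\simeq\cA Z+\cB v,\qquad \zeta\simeq\col(EZ,\bar r).
\end{equation}
The signal $\xi$ measures how far the filtered pair $(v,\zeta)$ is from obeying the control law. We define the same swapping error for each derivative:
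\begin{equation}\label{sigma}
\sigma_j=\Theta^\T\zeta^{(j)}-v^{(j)}\quad(0\le j\le d),\qquad \sigma=\col(\sigma_0,\dots,\sigma_{d-1}).
\end{equation}
Thus $\sigma_0=\xi$. By \eqref{aux}, the derivatives of order less than $d$ are locally absolutely continuous, and those of order $d$ exist almost everywhere. Set
\[
\mu=1+|Z|+|\sigma| .
\]

\begin{lemma}\label{point}
Under (A1)--(A3), if $\Theta$ is bounded, then at every $t\in[0,t_f)$,
\[
|X|+m+\sum_{j=0}^{d-1}|\zeta^{(j)}|\le c\,\mu .
\]
\end{lemma}

\noindent\textbf{Proof:} Let $0\le j<d$. The signal $\bar r^{(j)}$ is bounded by (F1). Differentiate \eqref{open} $j$ times, and then substitute $v^{(j)}=\Theta^\T\zeta^{(j)}-\sigma_j$. This gives
\[
|\zeta^{(j)}|\le c\,(1+|Z^{(j)}|),\qquad |Z^{(j+1)}|\le c\,(1+|Z^{(j)}|+|\sigma_j|).
\]
By induction, $Z,\dots,Z^{(d)}$ and $\zeta,\dots,\zeta^{(d-1)}$ are bounded by $c\mu$. Hence so is $X=f(s)[Z]$. The same bound holds for $\xi=\sigma_0$, for $v=\Theta^\T\zeta-\xi$, for $\bar e$ by \eqref{ebar}, and therefore for $m$. \hfill$\nabla$

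\subsubsection{System Stability and Tracking Properties}

We can now prove the theorem of Song and Tao.

\begin{theorem}\label{main}
Let the plant \eqref{plant} satisfy (A1)--(A4), and apply the controller \eqref{ctrl} with the adaptive law \eqref{law}. For every bounded measurable $r$ and all initial conditions, the solution exists on $[0,\infty)$, all closed-loop signals are bounded, and $\lim_{t\to\infty}(y(t)-y_m(t))=0$.
\end{theorem}

The proof shows that $\sigma$ and $Z$ are the states of two stable time-invariant systems in cascade. Apart from bounded terms, the external inputs of the cascade are at most $cg\mu$.

\medskip
\noindent\textbf{Proof:} \textit{Two stable systems.} By \eqref{aux} and \eqref{ctrl}, $\sigma_d+\sum_{j<d}f_j\sigma_j=\Theta^\T\omega-u=0$. Differentiating \eqref{sigma} gives $\dot\sigma_j=\sigma_{j+1}+\dot\Theta^\T\zeta^{(j)}$ for $j<d$. Hence
\begin{equation}\label{swap}
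\dot\sigma=A_f\sigma+\col\big(\dot\Theta^\T\zeta,\dots,\dot\Theta^\T\zeta^{(d-1)}\big),
\end{equation}
where $A_f$, the block companion matrix of $f$, is stable.

Next, \eqref{ebar} gives $v\simeq K_p^{-1}(\bar e+\bar r-Fh[x])$, and $h[x]$ is the first block of $Z$. Substitution into \eqref{open} yields
\begin{equation}\label{closed}
\dot Z\simeq
\begin{bmatrix}A^*&0&0\\-B_{c1}K_p^{-1}F&A_{c1}&0\\B_{c2}C_0&0&A_{c2}\end{bmatrix}Z
+\cB K_p^{-1}(\bar e+\bar r).
\end{equation}
The state matrix is stable, since it is block triangular with stable diagonal blocks.

The two systems are linked by \eqref{eps}:
\begin{equation}\label{link}
\bar e=(I+\Theta_0)^{-1}(\epsilon-\Psi\sigma_0).
\end{equation}
By Lemma \ref{lyap}, both $\Psi$ and $(I+\Theta_0)^{-1}=\sum_{k<M}(-\Theta_0)^k$ are bounded.

\smallskip
\textit{Boundedness.} By Lemmas \ref{lyap} and \ref{point}, the input in \eqref{swap} is at most $cg\mu$, and $|\epsilon|\le gm\le cg\mu$. We use \eqref{swap}, \eqref{link} and \eqref{closed} in this order, together with (F1). In \eqref{closed}, the response to $\bar r$ and to the transient is bounded. We obtain
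\begin{align}
|\sigma(t)|+\|\sigma\|_t&\le c\,(1+\|g\mu\|_t),\label{e1}\\
\|\bar e\|_t\le c\,(\|\epsilon\|_t+\|\sigma\|_t)&\le c\,(1+\|g\mu\|_t),\label{e2}\\
|Z(t)|\le c\,(1+\|\bar e\|_t)&\le c\,(1+\|g\mu\|_t).\label{e3}
\end{align}
Adding \eqref{e1} and \eqref{e3} and squaring,
\[
\mu^2(t)\le c+c\int_0^tg^2\mu^2\,d\tau .
\]
Since $\mu$ is continuous and $g^2$ is integrable on $[0,t_f)$, (F2) shows that $\mu$ is bounded. By Lemma \ref{point}, $X$ is bounded, and so are $\omega$, $u$, $y$ and $e$. Every other state of the closed loop is a parameter estimate, or the state of a stable filter driven by one of these signals. The solution is therefore bounded and $t_f=\infty$. The signals in \eqref{aux}--\eqref{law} are then bounded as well.

\smallskip
\textit{Tracking.} Now \eqref{e2} gives $\bar e\in L^2$. Let $w$ solve $f(s)[w]=e$. By \eqref{rules}, $w\simeq W_m[\bar e]$, so $w\in L^2$. The error $e$ is bounded and Lipschitz, because $\dot y=C(Ax+Bu)$ is bounded and $W_m$ is stable and strictly proper. By (F1) and the equation $f(s)[w]=e$, the signals $w,\dot w,\dots,w^{(d)}$ are bounded and Lipschitz. Applying (F3) to $\int_0^t|w|^2d\tau$ gives $w\to0$. Applying it in turn to $w,\dots,w^{(d-1)}$ gives $w^{(j)}\to0$ for all $j\le d$. Hence $e=f(s)[w]\to0$. \hfill$\nabla$

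\section{Features of the Analysis}

This section identifies the steps that the proof removes and the other designs that it covers.

\subsection{Reduction of Proof Complexity}

After matching and the Lyapunov calculation, the proof in \cite{st} introduces three pairs of fictitious filters with large poles and ten composite operators. It inverts three time-varying operators and invokes a small gain lemma for a double integral inequality. The last inverse, called $G_{10}$ there, involves an observer filter that the large poles do not make small, and its stability is stated without proof. In the boundedness argument, Lemma \ref{point} and the estimates \eqref{e1}--\eqref{e3} replace all of these steps.

The other approaches mentioned in Section 1 also need a device that is absent here. We use no weighted norm, fictitious normalizing signal or second swapping lemma, as in \cite{is}. We use no lemma on growth rates or regular signals, as in \cite{na,sb}, and no bound on $\dot r$, as in \cite{zzs}. Nor do we study a family of frozen-parameter systems and pass from it to the time-varying loop, as in \cite{m90}.

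The reason is that $Z$ obeys the same constant-coefficient equation as $X$. Each derivative of $Z$ is thus determined, up to a transient, by the preceding one and a derivative of $v$. The control law supplies that derivative of $v$ up to the error $\sigma_j$. The operator $f(s)$ can therefore be applied exactly, and no constant in the proof has to be chosen large or small.

\subsection{Unification of Multivariable MRAC Proofs}

The proof uses little about the filter order or the update law.

\begin{proposition}
Under (A1)--(A4), the conclusions of Theorem \ref{main} remain true after either of the following changes.
\begin{enumerate}
\item The degree $q$ of $\Lambda$ is any integer with $q\ge\nu_0-1$, where $\nu_0$ is the observability index of $(A,C_0)$.
\item The law \eqref{law} is replaced by any bounded, locally absolutely continuous estimates $\Theta$, $\theta_i$, $\Psi$ on $[0,\infty)$ for which $\dot\Theta$ and $\epsilon/m$ belong to $L^2$. (Boundedness then refers to the signals in \eqref{plant}--\eqref{eps}.)
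\end{enumerate}
\end{proposition}

\noindent\textbf{Proof:} The value of $q$ was used only to solve \eqref{obs}. This is possible whenever the rows of $C_0,\dots,C_0A^q$ span $\R^n$, that is, whenever $q\ge\nu_0-1$. The law \eqref{law} was used only through the conclusion of Lemma \ref{lyap}, which is assumed in the second case. \hfill$\nabla$

\medskip
The choice $C_0=I$, $q=0$ gives the state feedback design for output tracking. If $(A,C)$ is observable with index at most $\bar\nu$, the choice $C_0=C$, $q=\bar\nu-1$ gives the classical output feedback design \cite{tao}. The same proof thus covers both.

\section{Conclusions}

Under the original assumptions (A1)--(A4), we have proved signal boundedness and asymptotic tracking for the partial-state feedback scheme of Song and Tao, for all initial conditions. Matching follows from two polynomial divisions. Boundedness follows from the usual Lyapunov calculation, a pointwise induction and Gronwall's inequality, and tracking follows from Barbalat's lemma.

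\begin{thebibliography}{99}

\bibitem{mon} R. V. Monopoli, Model reference adaptive control with an augmented error signal, \emph{IEEE Trans. Automat. Control} 19 (1974), 474--484.

\bibitem{m80} A. S. Morse, Global stability of parameter-adaptive control systems, \emph{IEEE Trans. Automat. Control} 25 (1980), 433--439.

\bibitem{na} K. S. Narendra and A. M. Annaswamy, \emph{Stable Adaptive Systems}, Prentice-Hall, 1989.

\bibitem{sb} S. Sastry and M. Bodson, \emph{Adaptive Control: Stability, Convergence, and Robustness}, Prentice-Hall, 1989.

\bibitem{is} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}, Prentice-Hall, 1996.

\bibitem{tao} G. Tao, \emph{Adaptive Control Design and Analysis}, Wiley, 2003.

\bibitem{st} G. Song and G. Tao, Partial-state feedback multivariable MRAC and reduced-order designs, arXiv:2005.01270, 2020. A later version appeared in \emph{Automatica}; our numbering and comments refer to the arXiv version.

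\bibitem{zzs} Z. Zhang, Y. Zhang and J. Sun, Piecewise constant tuning gain based singularity-free MRAC with application to aircraft control systems, arXiv:2407.18596, 2024.

\bibitem{m90} A. S. Morse, Towards a unified theory of parameter adaptive control: tunability, \emph{IEEE Trans. Automat. Control} 35 (1990), 1002--1012; Part II: certainty equivalence and implicit tuning, \emph{ibid.} 37 (1992), 15--29.

\bibitem{wf} W. A. Wolovich and P. L. Falb, Invariants and canonical forms under dynamic compensation, \emph{SIAM J. Control Optim.} 14 (1976), 996--1008.

\bibitem{kai} T. Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

\bibitem{imai} A. K. Imai, R. R. Costa, L. Hsu, G. Tao and P. V. Kokotovi\'c, Multivariable adaptive control using high-frequency gain matrix factorization, \emph{IEEE Trans. Automat. Control} 49 (2004), 1152--1157.

\bibitem{ro} V. H. P. Rodrigues and T. R. Oliveira, Disturbance attenuation in output-feedback binary model reference adaptive control of arbitrary relative degree, arXiv:2612.00630, 2026.

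\end{thebibliography}

\end{document}
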